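\documentclass[a4paper,11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bp}{\bm{\psi}}

\title{Degenerate Limits for Sample Quantiles, Measures of Dispersion\\
and Other Functionals of Linear and GARCH Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

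\begin{document}
\maketitle

\begin{abstract}
\noindent We ask when the joint Gaussian limit of a sample quantile and an absolute centred sample moment of a time series is degenerate. For linear processes, we answer the question for all functions of finitely many consecutive observations that have polynomial growth. If the innovations have a positive, piecewise continuous density on an interval, such a function has zero long-run variance only if it is an affine function plus a telescoping term. The filter may be any causal square-summable one, and the function need only be measurable. Moreover, every non-affine function of a single observation has a spectral density bounded away from zero. We then show that the joint limit is non-degenerate for augmented GARCH and ARMA-GARCH processes with unbounded noise, and for ARMA processes with conditionally atomless mixing innovations. Neither condition can be dropped: there are augmented GARCH(1,1) processes whose sample quantile and sample variance have asymptotic correlation $+1$ or $-1$.
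\end{abstract}

\section{Introduction and framework}\label{sec:intro}

Limit theorems for statistics of a stationary process give the asymptotic covariance matrix as a series of autocovariances. Such a series is positive semidefinite, but its terms may cancel, and it does not show whether the matrix is invertible. Br\"autigam and Kratz \cite{BK21} proved a joint functional central limit theorem (FCLT) for the sample quantile and the $r$-th absolute centred sample moment, and applied it to augmented GARCH and ARMA processes. A joint confidence region requires their limiting matrix $\Gamma^{(r)}$ to be invertible. Their measure of the pro-cyclicality of risk estimates, a multiple of the correlation $\Gamma^{(r)}_{12}/(\Gamma^{(r)}_{11}\Gamma^{(r)}_{22})^{1/2}$ (see \cite{BK20}), requires a positive diagonal. Positive long-run variances also appear as condition (c) of \cite[Theorem~20]{BK21}, where only their existence is checked. So, can the two estimators be perfectly correlated in the limit, or can one of them converge faster than at rate $\sqrt n$?

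In the literature, a vanishing long-run variance is linked to the summand being a coboundary, that is, an increment $U_{k+1}-U_k$ of a stationary sequence (\cite{Leonov61}, \cite{Gordin69}). This is hard to check, because $U_k$ may depend on the whole path. For an independent and identically distributed (iid) sequence $X$, Janson \cite[Theorem~1.6]{Janson15} showed that $h(X_k,\dots,X_{k+d})$ has zero long-run variance only if it equals a constant plus $g(X_{k+1},\dots,X_{k+d})-g(X_k,\dots,X_{k+d-1})$ for some $g$. In \cite[Remark~1.9]{Janson15}, he asked for usable versions of this criterion beyond $m$-dependence, and mentioned a linear process with degenerate mean as a typical example.

For functionals of linear processes, limit theorems are given in \cite{Ho97} and \cite{Cheng08}, among others, but less is known about their degeneracy. Using Hermite polynomials, Dittmann and Granger \cite{Dittmann02} showed that nonlinear transformations destroy the antipersistence of Gaussian fractionally integrated processes; see \cite{Ma17} for a related observation on thresholded Gaussian fields. Sang and Sang \cite{Sang17} studied the memory of transformations of non-Gaussian linear processes. To our knowledge, their result on antipersistent processes is limited to the square, and no general criterion is available.

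In this paper, we obtain Janson's criterion for linear processes whose innovations have a density, with the sample mean as the only new exception (Theorem~\ref{thm:main}). The process need not be Gaussian, invertible, mixing or of short memory, and $h$ need not be continuous. The invertibility of $\Gamma^{(r)}$ follows. By separate arguments, we then treat augmented GARCH processes and ARMA processes with dependent innovations, and we give degenerate examples in both classes.

Let us fix the framework. Throughout, $X=(X_k)_{k\in\Z}$ is strictly stationary and centred, with marginal distribution function $F_X$. We fix an integer $r\ge1$ and $p\in(0,1)$, and write $q=\inf\{x:F_X(x)\ge p\}$. The two estimators are
\[
q_n(p)=X_{(\lceil np\rceil)}\qquad\text{and}\qquad \hat m(X,n,r)=\frac1n\sum_{i=1}^n|X_i-\bar X_n|^r .
\]
A stationary functional $Y$ of a process $Z$ is $L_2$-near-epoch dependent ($L_2$-NED) on $Z$ with constants $\nu(k)$ if $\|Y_0-\E[Y_0\mid Z_{-k},\dots,Z_k]\|_2\le\nu(k)$. We give the hypotheses of \cite[Theorem~3 and Corollary~5]{BK21} a single name.
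\begin{itemize}
\item[$(BK)$] $\E|X_0|^{2r}<\infty$. The function $F_X$ is twice differentiable near $q$, with $F_X'(q)>0$, and is continuous at $0$ if $r=1$. The processes $X$ and $|X|^r$ are functionals of a stationary process $Z$ and are $L_2$-NED on it, with constants $O(k^{-s})$, $s>6$, and $O(k^{-\gamma})$, $\gamma>2$, respectively. The process $Z$ is $\phi$-mixing at rate $O(n^{-\kappa})$, $\kappa>3$, or it is absolutely regular at this rate and the stronger moment condition of \cite[Corollary~5]{BK21} holds.
\end{itemize}
The limiting covariance matrix of the two estimators in \cite{BK21} is
\begin{equation}\label{eq:Gamma}
\Gamma^{(r)}_{ij}=\lim_{n\to\infty}\frac1n\Cov\Big(\sum_{k=1}^nh_i(X_k),\sum_{k=1}^nh_j(X_k)\Big),\qquad i,j\in\{1,2\},
\end{equation}
where
\[
h_1(x)=\frac{p-\ind_{\{x\le q\}}}{F_X'(q)},\qquad h_2(x)=|x|^r-\mu_rx,\qquad \mu_r=r\,\E\big[|X_0|^{r-1}\sgn X_0\big].
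\]
For a linear process $X_k=\sum_{j\in\Z}\psi_{k-j}\epsilon_j$ with real coefficients, we use the following conditions on the filter and on the innovations.
\begin{itemize}
\item[$(F)$] $\sum_j\psi_j^2<\infty$, and $\hat\psi(\lambda)=\sum_j\psi_je^{\mathrm ij\lambda}\neq0$ for almost every $\lambda$.
\item[$(I_r)$] The $\epsilon_j$ are iid and centred, with $\E|\epsilon_0|^{2r}<\infty$. They have a density that is positive a.e.\ on an open interval $I$, vanishes outside $I$, and is bounded away from zero on some interval on each side of the origin.
\end{itemize}
Condition $(F)$ holds for every non-zero causal square-summable filter, since a non-zero function of the Hardy space $H^2$ vanishes only on a null set. The last requirement in $(I_r)$ is automatic for piecewise continuous densities.

We write $|\cdot|$ for the Euclidean norm, $u^T$ for the transpose and $\Sigma^+$ for the Moore--Penrose inverse. A Borel function $h$ has \emph{growth $r$} if $|h(x)|\le C(1+|x|)^r$. The positive constants $c$ and $C$ may change from line to line.

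Section~\ref{sec:main} contains the result on linear processes, and Section~\ref{sec:app} those on augmented GARCH and ARMA processes. Two auxiliary results are stated in Section~\ref{sec:aux}. All proofs are collected in Section~\ref{sec:proofs}.

\section{The degenerate functionals of a linear process}\label{sec:main}

For an integer $d\ge0$ and $h:\R^{d+1}\to\R$, put
\[
\bX_k=(X_k,\dots,X_{k+d})^T,\qquad s^2(h)=\liminf_{n\to\infty}\frac1n\Var\Big(\sum_{k=1}^nh(\bX_k)\Big)\in[0,\infty].
\]

\begin{theorem}\label{thm:main}
Let $X$ be a linear process satisfying $(F)$ and $(I_r)$, and let $h:\R^{d+1}\to\R$ have growth $r$.
\begin{itemize}
\item[(i)] If $s^2(h)=0$, there are $\alpha,\beta\in\R$ and a Borel function $g$ on $\R^d$ (absent if $d=0$) such that
\begin{equation}\label{eq:rep}
h(X_0,\dots,X_d)=\alpha X_0+\beta+g(X_1,\dots,X_d)-g(X_0,\dots,X_{d-1})\quad\text{a.s.}
\end{equation}
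\item[(ii)] If $I=\R$, the function $g$ in (i) can be chosen with growth $r$. Conversely, if \eqref{eq:rep} holds with $g$ of growth $r$, then $s^2(h)=0$ if and only if $\alpha=0$ or $\liminf_n n\Var(\bar X_n)=0$.
\item[(iii)] If $d=0$ and $h(X_0)$ is not a.s.\ an affine function of $X_0$, there is $c>0$ such that
\begin{equation}\label{eq:lower}
\Var\Big(\sum_ka_kh(X_k)\Big)\ge c\sum_ka_k^2
\end{equation}
for all finitely supported real sequences $(a_k)$.
\end{itemize}
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item Inequality \eqref{eq:lower} says that the spectral density of $(h(X_k))$ is bounded away from zero, whatever zeros the spectral density of $X$ has. Thus no non-affine transformation of growth $r$ of an over-differenced ARMA process, or of an antipersistent FARIMA process, is itself over-differenced or antipersistent. This carries the Gaussian observation of \cite{Dittmann02} over to all innovations satisfying $(I_r)$.
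\item Condition $(F)$ cannot be dropped. Let $X$ be Gaussian, with spectral density $f$ supported by $\{|\lambda-\pi|\le\pi/4\}$. The spectral density of $(X_k^3)$ is a combination of $f$ and $f*f*f$, so it vanishes near $0$.
\item Nor can we drop the assumption that $I$ is an interval. If $\epsilon_0$ is uniform on $[-2,-1]\cup[1,2]$ and $X_k=\epsilon_k-\epsilon_{k-1}$, then
$\sgn(X_k)\ind_{\{|X_k|>3/2\}}=\ind_{\{\epsilon_k>0\}}-\ind_{\{\epsilon_{k-1}>0\}}$.
For discrete innovations, see Example~\ref{ex:allpass}.
\end{enumerate}
\end{remark}

For linear processes, this settles our question for any number of quantiles and moments at once.

\begin{corollary}\label{cor:Gamma}
Assume $(F)$ and $(I_r)$, and let $q_1,\dots,q_m$ be quantiles of $F_X$ of distinct orders in $(0,1)$. Then \eqref{eq:lower} holds for
\[
h(x)=\alpha x+\sum_{l=1}^m\beta_l\ind_{\{x\le q_l\}}+\sum_{l=1}^r\gamma_l|x|^l ,
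\]
unless all $\beta_l$ and $\gamma_l$ vanish. In particular, if $(BK)$ holds too, $\Gamma^{(r)}$ is positive definite.
\end{corollary}

For bounded functions, degeneracy depends neither on the filter nor on the law of the innovations.

\begin{corollary}\label{cor:univ}
Assume $(F)$ and $(I_1)$ with $I=\R$, and let $h:\R^{d+1}\to\R$ be bounded and Borel. Then $s^2(h)=0$ if and only if
$h(x_0,\dots,x_d)=\beta+g(x_1,\dots,x_d)-g(x_0,\dots,x_{d-1})$
Lebesgue-a.e., for a constant $\beta$ and a bounded Borel function $g$.
\end{corollary}

Hence, whenever the long-run covariance matrix of finitely many bounded functions of $\bX_k$ exists, it has the same null space as for Gaussian white noise. This applies, for instance, to frequencies of ordinal patterns, to counts of level crossings, and to the indicators that arise for quantiles of overlapping multi-period returns.

\medskip
\noindent\textit{Idea of the proof.} The proof of Theorem~\ref{thm:main} has four steps.
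\begin{itemize}
\item Degeneracy makes the formal sum $\sum_kh(\bX_k)$ uncorrelated with functions of finitely many innovations.
\item The second derivatives of this sum with respect to the innovations form absolutely convergent series, even for rough $h$ and long memory. This allows us to replace all the innovations by smooth ones.
\item The averaged Hessian of the sum is then a bounded bilinear form on $\ell^2(\Z)$ that vanishes on the translates of $\psi$. By $(F)$, it is zero.
\item This gives a differential equation for $h$ in the sense of distributions, whose solutions are \eqref{eq:rep}.
\end{itemize}

\section{The joint limit for augmented GARCH and ARMA processes}\label{sec:app}

We now turn to the two classes considered in \cite{BK21}. First, the sample quantile alone is never degenerate.

\begin{proposition}\label{prop:quantile}
Under $(BK)$, we have $\Gamma^{(r)}_{11}>0$.
\end{proposition}

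Below, a causal ARMA process is a solution of $\Phi(B)X_t=\Theta(B)\epsilon_t$, where $B$ is the backward shift, $\Phi$ and $\Theta$ are polynomials with $\Phi(0)=\Theta(0)=1$, $\Phi$ has no zero in the closed unit disc, and $(\epsilon_t)$ is stationary and centred with finite variance. Thus
\begin{equation}\label{eq:arma}
X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j},\qquad \psi_0=1,
\end{equation}
where $\psi_j$ decays geometrically and $\hat\psi$ has finitely many zeros. The case $X=\epsilon$ is allowed.

\subsection{Augmented GARCH processes}

Let $(\eta_t)$ be iid with mean $0$ and variance $1$. An augmented GARCH process \cite{Duan97} is the stationary causal solution of
\begin{equation}\label{eq:garch}
\epsilon_t=\sigma_t\eta_t,\qquad v_t:=\Lambda(\sigma_t^2)=\sum_{i=1}^Lg_i(\eta_{t-i})+\sum_{i=1}^Lc_i(\eta_{t-i})\,v_{t-i},
\end{equation}
where $\Lambda(x)=x^\delta$ for some $\delta>0$, or $\Lambda(x)=\log x$. Some of the $g_i$ and $c_i$ may be zero. We assume
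\begin{itemize}
\item[$(G)$] $g_i\ge0$, $c_i\ge0$, $\sum_i\E g_i(\eta_0)<\infty$, $\sum_i\E c_i(\eta_0)<1$ and $\E\sigma_0^2<\infty$.
\end{itemize}
This follows from the hypotheses of \cite[Corollary~10]{BK21}, and it implies $v_t\ge0$.

\begin{theorem}\label{thm:garch}
Let $X$ be a causal ARMA process satisfying $(BK)$, whose innovations satisfy \eqref{eq:garch} and $(G)$. If $\eta_0$ is not a.s.\ bounded, then $\Gamma^{(r)}$ is positive definite.
\end{theorem}

The condition on $\eta_0$ is sharp: every bounded noise with a regular density near $0$ admits degenerate models.

\begin{example}[Perfect correlation]\label{ex:garch}
Suppose that $|\eta_0|\le K$ and that $\eta_0$ has a positive $C^1$ density near $0$. Take $r=2$ and $p=\P(\eta_0\le0)$, which can be any number in $(0,1)$. For $\tau\in\{-1,0,1\}$, let $X_t=\sigma_t\eta_t$, with
\[
\sigma_{t+1}^2=2+\tau\ind_{\{\eta_t\le0\}}+(1-\eta_t^2/K^2)\,\sigma_t^2 .
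\]
Here $0\le c_1(\eta_0)\le1$ and $\|c_1(\eta_0)\|_s<1$ for all $s\in[1,\infty)$. Iterating the recursion shows that $X$ has all moments, and that $X$ and $X^2$ are $L_2$-NED on $\eta$ at a geometric rate. As $\sigma_0\ge1$, the function $F_X(x)=\E F_\eta(x/\sigma_0)$ is $C^2$ near $q=0$, with $F_X'(0)>0$. So $(BK)$ and $(G)$ hold. The recursion can be rewritten as
\[
X_t^2/K^2=2+\tau\ind_{\{X_t\le0\}}-(\sigma_{t+1}^2-\sigma_t^2).
\]
For $\tau=0$, \eqref{eq:Gamma} gives $\Gamma^{(2)}_{22}=0$. For $\tau=\pm1$, \eqref{eq:Gamma} and Proposition~\ref{prop:quantile} show that the sample quantile and the sample variance have positive asymptotic variances and asymptotic correlation $-\tau$.
\end{example}

\subsection{ARMA processes with mixing innovations}

\begin{theorem}\label{thm:arma}
Let $X$ be a causal ARMA process satisfying $(BK)$. If the conditional law of $\epsilon_0$ given $(\epsilon_j)_{j\ne0}$ a.s.\ has no atoms, then $\Gamma^{(r)}$ is positive definite.
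\end{theorem}

For iid innovations, the hypothesis only asks that their distribution function be continuous. Regularity of $F_X$ is no substitute for it.

\begin{example}[An all-pass filter]\label{ex:allpass}
Let the $\epsilon_t$ be iid symmetric signs and $X_t-\frac12X_{t-1}=\epsilon_t-2\epsilon_{t-1}$. Then $X_t=\epsilon_t-\frac32Y_{t-1}$, where $Y_t=\epsilon_t+\frac12Y_{t-1}$ is uniform on $[-2,2]$. The density of $X_0$ is $1/6$ on $\{|x|<2\}$ and $1/12$ on $\{2<|x|<4\}$, so $(BK)$ holds for $p\notin\{1/6,5/6\}$. Expanding the squares gives $X_t^2=4-3(Y_t^2-Y_{t-1}^2)$. Hence $\Gamma^{(2)}_{22}=0$.
\end{example}

We do not attempt to list all the degenerate models with bounded or discrete noise.

\section{Auxiliary results}\label{sec:aux}

\subsection{A summable affine approximation}

Assume the setting of Theorem~\ref{thm:main}, and put $\bp_m=(\psi_m,\dots,\psi_{m+d})^T$, so that $\bX_k=\sum_j\bp_{k-j}\epsilon_j$. By $(I_r)$, there are $\theta\in(0,1)$ and a centred probability density $\rho=\zeta^4$, with $\zeta\in C_c^\infty(I)$, such that the density of $\epsilon_0$ is at least $\theta\rho$. (Take for $\zeta$ a sum of two bumps, one on each side of the origin.) We may therefore write
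\[
\epsilon_j=\xi_jV_j+(1-\xi_j)V_j',
\]
with three independent iid sequences: $\xi_j$ is Bernoulli($\theta$), $V_j$ has density $\rho$, and $V'_j$ is centred with a finite moment of order $2r$. This is Nummelin's splitting \cite{Nummelin78}; for its use with integration by parts, see \cite{Bally16}.

For $N\in\{0,1,\dots,\infty\}$, let $\epsilon_j^N=V_j$ if $|j|<N$ and $\epsilon_j^N=\epsilon_j$ otherwise. For a finite set $W\subset\Z$, define
\[
H_k^{W,N}(u)=\E\,h\Big(\sum_{j\in W}\bp_{k-j}u_j+\sum_{j\notin W}\bp_{k-j}\epsilon^N_j\Big),\qquad u\in\R^W .
\]

\begin{proposition}\label{prop:affine}
For every finite $W$, there are numbers $b_k$ with $\sum_{k\in\Z}b_k<\infty$, and affine functions $\ell_k^{W,N}$ on $\R^W$, such that
\[
|H_k^{W,N}(u)-\ell_k^{W,N}(u)|\le b_k(1+|u|)^{r+2}\qquad\text{for all }k,\ N\text{ and }u .
\]
\end{proposition}

\subsection{Coboundaries and resampling}

Part (i) of the next lemma is Gordin's argument \cite{Gordin69} in the present setting. Part (ii) is a probabilistic version of the obstructions to being a coboundary that are familiar from Liv\v sic's theory \cite{Livsic71}.

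\begin{lemma}\label{lem:cob}
Assume $(BK)$, and let $h$ be a linear combination of $h_1$ and $h_2$ with $s^2(h)=0$.
\begin{itemize}
\item[(i)] There is an integrable functional $U_k=U((X_{k+j})_{j\in\Z})$ such that $h(X_k)-\E h(X_0)=U_{k+1}-U_k$.
\item[(ii)] Suppose that $X$ is a functional of a stationary sequence $(e_j)$. Let $(e_j')$ have the same law as $(e_j)$, with $e'_j=e_j$ for all $j\ne0$, and let $X'$ be the same functional of $(e'_j)$. Then
\[
\sum_{|k|\le n}\big(h(X_k')-h(X_k)\big)\to0\quad\text{in }L_1,\text{ as }n\to\infty .
\]
\end{itemize}
\end{lemma}

\section{Proofs}\label{sec:proofs}

We prove the main theorem in Section~\ref{ssec:main}, the other results of Sections~\ref{sec:main} and~\ref{sec:app} in Section~\ref{ssec:cor}, and the auxiliary results in Section~\ref{ssec:aux}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:main}

We start with two preliminary observations. First, let $\Pi$ be a linear surjection between Euclidean spaces, and let $\Pi_*\varphi$ denote the density of the image of $\varphi(u)\,du$. For an open set $O$, the map $\Pi_*$ sends $C_c^\infty(O)$ onto $C_c^\infty(\Pi O)$, as one sees by using product coordinates and a partition of unity. Moreover, $\Pi_*(\partial_v\varphi)=\partial_{\Pi v}\Pi_*\varphi$ for every direction $v$.

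Second, for $m\ge1$, consider the maps
\[
\Pi^m_W:\R^W\to\R^m,\qquad u\mapsto\Big(\sum_{j\in W}\psi_{n-j}u_j\Big)_n,
\]
where $n$ runs through $m$ fixed consecutive integers. They are onto for large finite $W$; otherwise the product of $\hat\psi$ and a non-zero trigonometric polynomial would vanish a.e. Since $0\in I$, the sets $\Pi_W^m(I^W)$ increase with $W$. Their union $J_m$ is open and convex, and it does not depend on which consecutive integers are used. Deleting the first or the last coordinate maps $J_{m+1}$ onto $J_m$. The vector $(X_1,\dots,X_m)$ has a density and lies in the closure of $J_m$, so it lies in $J_m$ a.s.

We may assume $\E h(\bX_0)=0$. Suppose that $s^2(h)=0$, or that $d=0$ and \eqref{eq:lower} fails for every $c>0$. In both cases, there are finitely supported real sequences $a^{(n)}$ with
\begin{equation}\label{eq:an}
\sum_k(a^{(n)}_k)^2=1,\qquad\Big\|\sum_ka_k^{(n)}h(\bX_k)\Big\|_2\to0 .
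\end{equation}
In the first case, we take normalised indicators of intervals whose lengths tend to infinity.

\medskip
\noindent\textsf{Step 1: Orthogonality to functions of finitely many innovations}

Along a subsequence, the probability measures $m_n(d\lambda)=|\sum_ka_k^{(n)}e^{\mathrm ik\lambda}|^2\,d\lambda/2\pi$ on the circle converge weakly to a probability measure $m_\infty$. Fix $\lambda_0$ in its support and put $z=e^{\mathrm i\lambda_0}$. In the case $s^2(h)=0$, the $m_n$ are Fej\'er kernels, so $z=1$.

Let $G$ be a bounded centred function of finitely many innovations, and suppose that $\gamma_k=\E[h(\bX_k)G]$ is absolutely summable. We claim that
\begin{equation}\label{eq:orth}
\sum_kz^k\gamma_k=0 .
\end{equation}
The shifts $G_l$ of $G$ are finitely dependent, so $\|\sum_la_l^{(n)}G_l\|_2$ is bounded. Write $\hat\gamma(\lambda)=\sum_k\gamma_ke^{\mathrm ik\lambda}$. By \eqref{eq:an},
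\[
\int\hat\gamma\,dm_n=\E\Big[\sum_ka^{(n)}_kh(\bX_k)\sum_la_l^{(n)}G_l\Big]\to0 ,
\]
so $\int\hat\gamma\,dm_\infty=0$. Replacing $G$ by $G_l$ gives $\int e^{\mathrm il\lambda}\hat\gamma\,dm_\infty=0$ for all $l$. Hence the continuous function $\hat\gamma$ vanishes on the support of $m_\infty$, which proves \eqref{eq:orth}.

\medskip
\noindent\textsf{Step 2: Replacing the innovations by smooth ones}

Let $W$ be finite, $\varphi\in C_c^\infty(I^W)$ and $i,j\in W$. We show that, for all $N\le\infty$,
\begin{equation}\label{eq:T}
\sum_kz^kT_k^N=0,\qquad\text{where }T_k^N=\int H_k^{W,N}(u)\,\partial_i\partial_j\varphi(u)\,du .
\end{equation}
Affine functions integrate to zero against $\partial_i\partial_j\varphi$. So Proposition~\ref{prop:affine} gives $|T_k^N|\le Cb_k$, uniformly in $N$.

Let $N=0$, and let $Q\subset I^W$ be a compact box containing the support of $\varphi$. The series
$\Delta=\sum_kz^k(H_k^{W,0}-\ell_k^{W,0})$
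converges uniformly on $Q$. Write $\epsilon_W=(\epsilon_l)_{l\in W}$. Let $G$ be a bounded function of $\epsilon_W$ that vanishes when $\epsilon_W\notin Q$ and is orthogonal to all affine functions of $\epsilon_W$. Then
$\gamma_k=\E[(H_k^{W,0}-\ell_k^{W,0})(\epsilon_W)\,G]$
is absolutely summable, and \eqref{eq:orth} yields $\E[\Delta(\epsilon_W)G]=0$. On $Q$, the law of $\epsilon_W$ is equivalent to Lebesgue measure. It follows that $\Delta$ is a.e.\ equal to an affine function on $Q$, which gives \eqref{eq:T} for $N=0$.

For a finite $W'\supset W$, let $\varphi_{W'}=\varphi\otimes\rho^{\otimes(W'\setminus W)}\in C_c^\infty(I^{W'})$. For finite $N$, \eqref{eq:T} is the case just proved, applied to $W'=W\cup\{l:|l|<N\}$ and $\varphi_{W'}$.

For $N=\infty$, by dominated convergence, it suffices to show that $T_k^N\to T_k^\infty$ for each $k$. Choose a finite $W'\supset W$ such that the vectors $\bp_{k-l}$, $l\in W'$, span $\R^{d+1}$. Let $\omega\in C_c^\infty(\R^{d+1})$ be the image of $\partial_i\partial_j\varphi_{W'}$ under $u\mapsto\sum_{l\in W'}\bp_{k-l}u_l$. For all large $N$, including $N=\infty$,
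\[
T_k^N=\E\int h(x+R^N)\,\omega(x)\,dx,\qquad R^N=\sum_{l\notin W'}\bp_{k-l}\epsilon_l^N .
\]
The integral is a continuous function of $R^N$ of growth $r$, and $R^N\to R^\infty$ in $L_{2r}$ by the Marcinkiewicz--Zygmund inequality. This proves \eqref{eq:T}.

\medskip
\noindent\textsf{Step 3: The averaged Hessian vanishes}

Fix $W$ and $\varphi\in C_c^\infty(I^W)$. Replace the law of $(\epsilon_l)_{l\in\Z}$ by the finite signed measure $\varphi(u)\,du\otimes\rho^{\otimes(\Z\setminus W)}$. Under this measure, let $f_k$ be the density of $\bX_k$, and $f$ the density of $(X_{-d},\dots,X_d)$. Each is the convolution of a $C_c^\infty$ function with a law having all moments, and so is a Schwartz function. Define the matrices
\[
C_k=\int h(x)\,\nabla^2f_k(x)\,dx .
\]
They are bounded uniformly in $k$. Indeed, choose a finite set $A$ such that $(\bp_m)_{m\in A}$ spans $\R^{d+1}$, and let $f^*\in C_c^\infty$ be the density of $\sum_{m\in A}\bp_mV_m$. For all but finitely many $k$, the set $k-A$ is disjoint from $W$. Then $f_k=f^**\nu_k$, where $\nu_k$ is a signed measure with $\int(1+|x|)^r\,d|\nu_k|\le C$.

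It follows that
\[
\mathcal B(x,y)=\sum_kz^k\,(x_k,\dots,x_{k+d})\,C_k\,(y_k,\dots,y_{k+d})^T
\]
is a bounded bilinear form on $\ell^2(\Z)$. For arbitrary $i,j\in\Z$, apply \eqref{eq:T} with $N=\infty$ to $W'=W\cup\{i,j\}$ and $\varphi_{W'}$. By the rule for $\Pi_*(\partial_v\varphi)$, we have $T_k^\infty=\bp_{k-i}^TC_k\bp_{k-j}$. Thus $\mathcal B(\psi_{\cdot-i},\psi_{\cdot-j})=0$ for all $i$ and $j$. The translates of $\psi$ span a dense subspace of $\ell^2(\Z)$: a sequence $x$ orthogonal to all of them satisfies $\hat x\,\overline{\hat\psi}=0$ a.e., so $x=0$ by $(F)$. Hence $\mathcal B=0$.

Now put
\[
\mathcal A(x_{-d},\dots,x_d)=\sum_{k=-d}^0z^kh(x_k,\dots,x_{k+d}).
\]
For $-d\le k\le0$, the function $f_k$ is a marginal of $f$. So $\int h(x_k,\dots,x_{k+d})\,\partial_{x_0}\partial_{x_n}f\,dx$ equals the entry $(-k,n-k)$ of $C_k$ if $k\le n\le k+d$ (entries being indexed from $0$), and equals $0$ otherwise. Evaluating $\mathcal B$ at the unit vectors with indices $0$ and $n$, we obtain
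\begin{equation}\label{eq:hess}
\int\mathcal A\;\partial_{x_0}\partial_{x_n}f\,dx=0,\qquad|n|\le d .
\end{equation}
Let $\omega\in C_c^\infty(J_{2d+1})$. For all large $W$, we have $\omega=(\Pi_W^{2d+1})_*\varphi$ for some $\varphi\in C_c^\infty(I^W)$. With this choice, $f$ is the convolution of $\omega$ with the law of $(\sum_{j\notin W}\psi_{n-j}V_j)_{|n|\le d}$. This vector tends to $0$ in $L_{2r}$ as $W\uparrow\Z$. Therefore \eqref{eq:hess} holds with $\omega$ in place of $f$. As $J_{2d+1}$ is connected, there is a constant $\alpha$ such that
\begin{equation}\label{eq:EL}
\partial_{x_0}\mathcal A=\alpha\quad\text{on }J_{2d+1},\text{ in the sense of distributions.}
\end{equation}

\medskip
\noindent\textsf{Step 4: Solving the differential equation}

If $d=0$, then $\mathcal A=h$, and \eqref{eq:EL} says that $h$ is a.e.\ affine on $J_1$. This proves (iii), and (i) for $d=0$.

If $d\ge1$, then $z=1$, and \eqref{eq:EL} reads
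\[
\mathcal Eh:=\sum_{l=0}^d(\partial_lh)(x_{-l},\dots,x_{d-l})=\alpha .
\]
Here $\mathcal E$ is the discrete Euler--Lagrange operator, whose kernel is well known for smooth functions; see \cite{Hydon04}. We show by induction on $d$ that every distribution $h$ on $J_{d+1}$ with $\mathcal Eh=\alpha$ has the form
\begin{equation}\label{eq:repD}
h=\alpha x_0+\beta+g(x_1,\dots,x_d)-g(x_0,\dots,x_{d-1})
\end{equation}
for a distribution $g$ on $J_d$. The case $d=0$ is clear. For $d\ge1$, only the term $l=0$ of $\mathcal Eh$ involves $x_d$, so $\partial_d\partial_0h=0$ on $J_{d+1}$. By convexity, $\partial_0h=w(x_0,\dots,x_{d-1})$ for a distribution $w$ on $J_d$. A non-zero differential operator with constant coefficients is surjective on the distributions of a convex open set \cite[Sections~10.6--10.7]{Hormander83}. So $w=\partial_0h_-$ for a distribution $h_-$ on $J_d$. By convexity again, $h=h_-(x_0,\dots,x_{d-1})+h_+(x_1,\dots,x_d)$ for a distribution $h_+$ on $J_d$. Thus
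\[
h=(h_-+h_+)(x_0,\dots,x_{d-1})+\big[h_+(x_1,\dots,x_d)-h_+(x_0,\dots,x_{d-1})\big].
\]
The operator $\mathcal E$ annihilates the bracket. So the induction hypothesis applies to $h_-+h_+$, and \eqref{eq:repD} follows.

Adding $d$ shifts of \eqref{eq:repD}, we get, on $J_{2d}$,
\begin{equation}\label{eq:sum}
g(x_0,\dots,x_{d-1})=g(x_d,\dots,x_{2d-1})-\sum_{k=0}^{d-1}\big(h(x_k,\dots,x_{k+d})-\alpha x_k-\beta\big).
\end{equation}
Every point of $J_d$ has a neighbourhood $O$ with $O\times O'\subset J_{2d}$ for some non-empty open $O'$. Integrate \eqref{eq:sum} in the last $d$ variables against a test function on $O'$ with integral one. This shows that $g$ is a locally bounded function. Hence \eqref{eq:repD} holds a.e.\ on $J_{d+1}$, which proves (i).

If $I=\R$, then $J_m=\R^m$ for all $m$. We can take $O=\R^d$, and \eqref{eq:sum} shows that $g$ has growth $r$. Conversely, if \eqref{eq:rep} holds with such a $g$, then $\sum_{k=1}^n(h(\bX_k)-\alpha X_k-\beta)$ is bounded in $L_2$. This proves (ii).\qed

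\subsection{Proofs of the corollaries and of the results of Section~\ref{sec:app}}\label{ssec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:Gamma}]
As $F_X$ is continuous, the $q_l$ are distinct points of $J_1$. Also $0\in J_1$. If \eqref{eq:lower} fails, then $h$ is a.e.\ affine on $J_1$, by Step~4. It then has no jumps, so all $\beta_l$ vanish. The even function $\sum_l\gamma_l|x|^l$ is then affine, hence constant, near $0$. So all $\gamma_l$ vanish. The last claim follows from \eqref{eq:Gamma}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
If $s^2(h)=0$, then \eqref{eq:repD} holds a.e.\ on $\R^{d+1}$, with $g$ locally bounded. The integral of $h$ over $[t,t+1]^{d+1}$ is then $\alpha(t+1/2)+\beta$. As $h$ is bounded, $\alpha=0$, and \eqref{eq:sum} shows that $g$ is bounded. The converse is clear, since $\bX_0$ has a density.
\end{proof}

Under $(BK)$, the process $Z$ is strongly mixing, and so it is mixing in the ergodic sense. The autocovariances of every square-integrable stationary functional of $X$ therefore tend to zero.

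\begin{proof}[Proof of Proposition~\ref{prop:quantile}]
We use a classical argument from ergodic theory; see \cite{FKS73}. If $\Gamma^{(r)}_{11}=0$, Lemma~\ref{lem:cob}(i) gives $\ind_{\{X_k\le q\}}-p=U_{k+1}-U_k$. The stationary sequence $Y_k=e^{2\pi\mathrm iU_k}$ then satisfies $Y_k=e^{-2\pi\mathrm ipk}Y_0$. Since $p\notin\Z$, it has mean zero. So all its autocovariances have modulus one, a contradiction.
\end{proof}

By Proposition~\ref{prop:quantile}, if $\Gamma^{(r)}$ is singular, there is $a\in\R$ such that
\begin{equation}\label{eq:h}
h(x)=h_2(x)+a\big(\ind_{\{x\le q\}}-p\big)\quad\text{satisfies}\quad s^2(h)=0 .
\end{equation}
In the next two proofs, we assume \eqref{eq:h} and derive a contradiction.

\begin{proof}[Proof of Theorem~\ref{thm:garch}]
We show that the later terms of the sum cannot compensate one large shock. Note that $h(x)\ge c|x|^r-C$. For $r=1$, this holds because $X_0$ takes both signs, so that $|\mu_1|<1$.

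Write $v_k(u)$, $\sigma_k(u)$, $\epsilon_k(u)$ and $X_k(u)$ for the values obtained when $\eta_0$ is replaced by $u\in\R$. Define $w_1=\dots=w_L=1$ and $w_k=\sum_ic_i(\eta_{k-i})w_{k-i}$ for $k>L$. By \eqref{eq:garch},
\begin{equation}\label{eq:contr}
|v_k(u)-v_k|\le w_k\max_{1\le i\le L}|v_i(u)-v_i|,\qquad k\ge1 .
\end{equation}
Since $w_{k-i}$ is independent of $\eta_{k-i}$, we have $\E w_k=\sum_i\E c_i(\eta_0)\,\E w_{k-i}$. By $(G)$, $\E w_k$ decays geometrically. The Borel--Cantelli lemma and the differentiability of $F_X$ at $q$ now show that, for some $\varrho<1$, almost surely for all large $k$,
\begin{equation}\label{eq:typical}
w_k\le\varrho^k,\qquad|X_k|+|\eta_k|+\sigma_k\le k,\qquad|X_k-q|>k^{-2}.
\end{equation}
The event $E=\{\sigma_0>0,\ \eta_1\cdots\eta_L\ne0\}$ has positive probability. Fix a realisation in $E$ satisfying \eqref{eq:typical}. Constants may depend on it, but not on $u$. Put
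\[
M=M(u)=2+\max_{0\le k\le L}|\epsilon_k(u)|\ \ge\ \sigma_0|u| .
\]
For $1\le i\le L$, we have $\sigma_i(u)\le M/|\eta_i|$ and $v_i(u)\ge0$. So \eqref{eq:contr} gives
\[
|v_k(u)-v_k|\le C\varrho^kM^{2\delta}\ \text{ if }\Lambda(x)=x^\delta,\qquad
|v_k(u)-v_k|\le C\varrho^k\log M\ \text{ if }\Lambda=\log .
\]
In the first case $\sigma=v^{1/(2\delta)}$, and we use H\"older continuity if $2\delta\ge1$ and the mean value theorem otherwise. In the second case $\sigma=e^{v/2}$, and we use $|e^x-1|\le|x|e^{|x|}$. Together with \eqref{eq:typical} and \eqref{eq:arma}, and since $M\ge2$, this yields $K<\infty$ and $\varrho_1<1$ such that
\[
|X_k(u)-X_k|\le M^K\varrho_1^k\qquad\text{for all }k\ge0\text{ and }u\in\R .
\]
Choose $K'$ large, with $K'\log2>L$. For $k>K'\log M$, we then have
$|X_k(u)-X_k|\le\varrho_1^{k/2}<k^{-2}<|X_k-q|$.
For these $k$, the indicators in \eqref{eq:h} agree, and $|h(X_k(u))-h(X_k)|\le Ck^{r-1}\varrho_1^{k/2}$. Hence
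\[
\Psi(u)=\sum_{k\ge0}\big(h(X_k(u))-h(X_k)\big)
\]
converges for every $u$. Bounding each term with $k\le K'\log M$ from below by $c|X_k(u)|^r-C(1+k)^r$, we find
\[
\Psi(u)\ge c\max_{0\le k\le L}|X_k(u)|^r-C(\log M)^{r+1}.
\]
The linear map from $(\epsilon_k(u)-\epsilon_k)_{0\le k\le L}$ to $(X_k(u)-X_k)_{0\le k\le L}$ is triangular with unit diagonal. So $\max_{0\le k\le L}|X_k(u)|\ge cM-C$, and $\Psi(u)\to\infty$ as $|u|\to\infty$.

On the other hand, let $\eta_0'$ be a copy of $\eta_0$ independent of $(\eta_t)$. By Lemma~\ref{lem:cob}(ii), $\Psi(\eta_0')=0$ a.s.\ on $E$. By Fubini's theorem, this contradicts the unboundedness of $\eta_0'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arma}]
Let $\mathcal H=\sigma(\epsilon_j,\ j\neq0)$ and $X_k^0=X_k-\psi_k\epsilon_0$. Almost surely $X^0_k=O(k)$, so
\[
\Psi(u)=\sum_{k\ge0}\big(h_2(X_k^0+\psi_ku)-h_2(X_k^0)\big)
\]
defines an $\mathcal H$-measurable finite convex function on $\R$. Given $\mathcal H$, let $\epsilon_0'$ be an independent copy of $\epsilon_0$. In the sums of Lemma~\ref{lem:cob}(ii), the indicators in \eqref{eq:h} contribute elements of the closed set $a\Z$. Hence $\Psi(\epsilon_0')-\Psi(\epsilon_0)\in a\Z$ a.s.

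The conditional law of $\epsilon_0$ given $\mathcal H$ is thus carried by countably many level sets of $\Psi$. Apart from the set of minimisers, a level set of a convex function has at most two points. As the conditional law has no atoms, $\Psi$ is a.s.\ constant in a neighbourhood of $\epsilon_0$. For $r\ge2$ this is impossible, because the term $k=0$ is strictly convex.

For $r=1$, all $X_k$ are non-zero a.s., and dominated convergence gives
\[
0=\Psi'(\epsilon_0)=\sum_{k\ge0}\psi_k\big(\sgn X_k-\E\sgn X_0\big)\quad\text{a.s.}
\]
So the spectral measure of $(\sgn X_k-\E\sgn X_0)$ is carried by the finitely many zeros of $\hat\psi$. It has no atoms, since the autocovariances tend to zero. Hence $\sgn X_0$ is a.s.\ constant, which contradicts $\E X_0=0$.
\end{proof}

\subsection{Proofs of the auxiliary results}\label{ssec:aux}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Fix $k$ and $N$; the constants below depend on neither. Write $\E_\xi$ for the expectation given $(\xi_j)$, and put
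\[
S=\sum_{j\notin W}\bp_{k-j}\epsilon_j^N,\qquad\Xi=\{j\notin W:\xi_j=1\},\qquad\Sigma=\sum_{j\in\Xi}\bp_{k-j}\bp_{k-j}^T .
\]
Given $(\xi_j)$, the terms of $S$ are independent and centred, and $\epsilon^N_j=V_j$ for $j\in\Xi$. By the Marcinkiewicz--Zygmund inequality, $\E_\xi|S|^{2r}\le C$.

Let $\rho_1=\rho'/\rho$ and $\rho_2=\rho''/\rho$. As $\rho=\zeta^4$, the variables $\rho_1(V_j)$ and $\rho_2(V_j)$ are centred and square-integrable. For $a\in\ell^2(\Xi)$, define
\[
\Omega_1(a)=\sum_ja_j\rho_1(V_j),\qquad\Omega_2(a)=\sum_{j\ne l}a_ja_l\rho_1(V_j)\rho_1(V_l)+\sum_ja_j^2\rho_2(V_j).
\]
Their conditional $L_2$-norms are at most $C|a|$ and $C|a|^2$, respectively. Let $t=\sum_{j\in\Xi}a_j\bp_{k-j}$. Taylor's formula and integration by parts in the $V_j$ give
\begin{equation}\label{eq:taylor}
\E_\xi h(t+S)=\E_\xi\big[h(S)(1-\Omega_1(a))\big]+\int_0^1(1-s)\,\E_\xi\big[h(st+S)\,\Omega_2(a)\big]\,ds .
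\end{equation}
This holds first for $h\in C_c^\infty$ and finitely supported $a$, and then for all $a$ by continuity. Both sides are integrals of $h$ against finite signed measures. So \eqref{eq:taylor} extends to bounded Borel functions and, by truncation, to functions of growth $r$.

Put $\lambda_k=\sum_{j\in W}\bp_{k-j}^T\Sigma^+\bp_{k-j}$ if all $\bp_{k-j}$, $j\in W$, lie in the range of $\Sigma$, and $\lambda_k=\infty$ otherwise. Let $t(u)=\sum_{j\in W}\bp_{k-j}u_j$. On $\{\lambda_k\le1\}$, the sequence $a_j(u)=\bp_{k-j}^T\Sigma^+t(u)$, $j\in\Xi$, is linear in $u$ and satisfies
\[
\sum_{j\in\Xi}a_j(u)\bp_{k-j}=t(u),\qquad|a(u)|^2=t(u)^T\Sigma^+t(u)\le\lambda_k|u|^2 .
\]
Define the affine function $\ell_k^{W,N}(u)=\E[\ind_{\{\lambda_k\le1\}}h(S)(1-\Omega_1(a(u)))]$. We use \eqref{eq:taylor} and the Cauchy--Schwarz inequality on $\{\lambda_k\le1\}$, and the bound $|\E_\xi h(t(u)+S)|\le C(1+|u|)^r$ on the complement. This gives the stated inequality with $b_k=C\,\E\min(1,\lambda_k)$.

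To sum the $b_k$, we adapt the leverage score argument of \cite{Cohen15}. For $A\subset\Z$, let $\Sigma_A=\sum_{m\notin A}\xi_m\bp_m\bp_m^T$. For finite $A$, let $\lambda(A)=\sum_{m\in A}\bp_m^T\Sigma_A^+\bp_m$, with the same convention for the value $\infty$. Then $\lambda_k$ has the law of $\lambda(k-W)$. The numbers $\tau_m=\xi_m\bp_m^T\Sigma_\emptyset^+\bp_m$ satisfy
\[
\sum_m\tau_m=\operatorname{tr}(\Sigma_\emptyset^+\Sigma_\emptyset)\le d+1 .
\]
We claim that
\begin{equation}\label{eq:lev}
\min(1,\lambda(A))\le2\sum_{m\in A}\tau_m\qquad\text{on }\{\xi_m=1\text{ for all }m\in A\}.
\end{equation}
This is trivial if $\sum_{m\in A}\tau_m\ge1/2$. Otherwise, the vectors $\bp_m$, $m\in A$, lie in the range of $\Sigma_\emptyset$, and the Cauchy--Schwarz inequality gives $\bp_m\bp_m^T\le\tau_m\Sigma_\emptyset$. Hence $\Sigma_\emptyset/2\le\Sigma_A\le\Sigma_\emptyset$. The two matrices then have the same range, and $\Sigma_A^+\le2\Sigma_\emptyset^+$, which proves \eqref{eq:lev}.

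The event in \eqref{eq:lev} has probability $\theta^{|A|}$ and is independent of $\lambda(A)$. Therefore
\[
\sum_k\E\min(1,\lambda_k)\le2\theta^{-|W|}\sum_k\sum_{m\in k-W}\E\tau_m\le2\theta^{-|W|}\,|W|\,(d+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cob}]
(i) Let $\nu(k)=Ck^{-6}$ bound the NED constants of $X$. The probability that exactly one of $X_0$ and $\E[X_0\mid Z_{-k},\dots,Z_k]$ is at most $q$ is bounded by $\P(|X_0-q|\le t)+\nu(k)^2/t^2$, for any $t>0$. Taking $t=\nu(k)^{2/3}$ shows that $(\ind_{\{X_k\le q\}})$ is $L_2$-NED with constants $O(k^{-2})$. The same therefore holds for $Y_k=h(X_k)-\E h(X_0)$.

Write $\E_l=\E[\,\cdot\mid Z_j,\ j\le l]$. The strong mixing coefficients of $Z$ are $O(n^{-3})$. For a centred variable $Y$, we have $\|\E[Y\mid\mathcal G]\|_1\le6\,\alpha(\mathcal G,\sigma(Y))^{1/2}\|Y\|_2$, where $\alpha$ denotes the strong mixing coefficient \cite[Lemma~2.1]{McLeish75}. Applying this to the approximation of $Y_k$ with window $\lfloor k/2\rfloor$ gives $\|\E_0Y_k\|_1=O(k^{-3/2})$ as $k\to\infty$. Also $\|Y_{-k}-\E_0Y_{-k}\|_2=O(k^{-2})$. So the series
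\[
U_l=\sum_{k<l}(Y_k-\E_lY_k)-\sum_{k\ge l}\E_lY_k,\qquad D=\sum_{k\in\Z}(\E_1-\E_0)Y_k
\]
converge absolutely in $L_1$, and $Y_0=D+U_1-U_0$.

Let $G=(\E_1-\E_0)\sgn D$. Its shifts $G_l$ are bounded and orthogonal, and $\E[Y_kG]=\E[\sgn(D)\,(\E_1-\E_0)Y_k]$. Hence
\[
\E|D|=\lim_{n\to\infty}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\E[Y_kG]=\lim_{n\to\infty}\frac1n\E\Big[\sum_{k=1}^nY_k\sum_{l=1}^nG_l\Big]\le\|G\|_2\,\sqrt{s^2(h)}=0 .
\]
So $Y_k=U_{k+1}-U_k$. Conditioning on the shift-invariant $\sigma$-field $\sigma(X_j,\ j\in\Z)$ makes $U_k$ a functional of $X$.

(ii) By (i), the sum equals $(U'_{n+1}-U_{n+1})-(U'_{-n}-U_{-n})$, where $U_k'$ is computed from $X'$. Given $t>0$, approximate $U_0$ within $t$ in $L_1$ by a function of finitely many $e_j$. For large $|k|$, the $k$-th shift of this function takes the same value for $(e_j)$ and $(e_j')$. As the two sequences have the same law, $\|U'_k-U_k\|_1\le2t$ for large $|k|$.
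\end{proof}

\end{document}
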